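# Integrated Market Selection and Production Planning: Fine-Grained Complexity and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier who chooses which markets to serve and plans production under setup and holding costs faces a strongly $\mathcal{NP}$-hard problem. We sharpen this result of Van den Heuvel et al. by studying how much exponential time the problem requires. Suppose there are $M$ markets and $T$ periods, and the demand of each market lies within $k$ consecutive periods. Under the Strong Exponential Time Hypothesis (SETH), we show that the base 2 in the running times $\mathcal O^*(2^M)$ and $\mathcal O^*(2^k)$ is optimal. Enumeration of production plans, in contrast, can be beaten. We solve the general problem in $\mathcal O^*(1.619^T)$ time. For integer demands and stationary costs with setup cost $K$ at most twice the holding cost $h$, we solve it in $\mathcal O^*(2^{T/2})$ time. Under SETH, the base $\sqrt2$ is optimal for every fixed ratio $1<K/h\le2$. For $K/h>2$ we obtain the lower bound $3^{1/3}$ on the base, which leaves a gap. All lower bounds hold for stationary costs and demands in $\{0,1\}$, and for merely deciding whether a positive profit is possible. We also show, without assuming SETH, that this question is strongly $\mathcal{NP}$-complete when each market has demand in at most two periods.

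## 1 Introduction

In the lot-sizing model of Wagner and Whitin (1958), demand is given and the supplier decides only when to produce. Models with demand selection also let the supplier decide which customers to serve. Geunes et al. (2006) show that this freedom keeps the problem polynomially solvable if each order concerns a single period. Often, however, a customer requires a commitment over several periods.

This leads to the *market selection problem* (MSP). Each of $M$ markets offers a revenue in return for having all of its demand over $T$ periods satisfied. The supplier maximizes the revenue of the selected markets minus the cost of serving them. Van den Heuvel et al. (2007, 2012) prove that deciding whether a positive profit is possible is strongly $\mathcal{NP}$-complete. Their proof uses setup cost 2, holding cost 1, one unit of demand per period, and a common revenue per unit. They also give several polynomially solvable cases. Geunes et al. (2011) give a 1.582-approximation algorithm for minimizing production cost plus lost revenue, and Van den Heuvel et al. (2023) develop an exact decomposition method.

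The $\mathcal{NP}$-completeness theorem does not say whether an exact method can improve on enumerating the $2^M$ market selections or the $2^T$ production plans. Its reduction turns a 3SAT formula with $n$ variables and $\mu$ clauses into $2n+\mu+2$ markets and $4n+16\mu+3$ periods, which is too large to settle this. It also uses markets with an unbounded number of demand periods. We are not aware of later work that resolves either point.

Call an instance a *unit instance* if it has setup cost $K$, holding cost 1 and production cost 0 in every period, and all demands are 0 or 1. Let $k$ be such that the demand of each market lies within $k$ consecutive periods. The table below bounds the best possible base $c$ in a running time $\mathcal O^*(c^{\text{parameter}})$, where $\mathcal O^*$ hides factors polynomial in the input length. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) and hold for unit instances with any fixed rational $K$ in the stated range.

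| Parameter | Upper bound | Lower bound under SETH |
|---|---|---|
| $M$ | $2$, all instances | $2$, for $K>1$ |
| $k$ | $2$, all instances | $2$, for $K>1$ |
| $T$ | $\sqrt2$, unit instances with $K\le2$ | $\sqrt2$, for $K>1$ |
| $T$ | $(1+\sqrt5)/2$, all instances | $3^{1/3}$, for $K>2$ |

For the costs of the original theorem, all three bases are therefore determined exactly under SETH. The last row is not tight. The condition $K>1$ cannot be dropped, as unit instances with $K\le1$ are polynomially solvable.

Our contributions are (i) the four lower bounds, which also apply to approximating the profit within any factor; (ii) the two upper bounds in $T$; (iii) strong $\mathcal{NP}$-completeness with two demand periods per market, whereas one is known to be easy; and (iv) a threshold for unit instances with $1<K\le2$ in which markets do not share periods, where two demand periods per market are easy and three are hard. The upper bounds in $M$ and $k$ are routine and are included because the lower bounds match them.

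Section 2 fixes notation, Section 3 proves the lower bounds, and Section 4 presents the algorithms. Section 5 concludes.

## 2 Formal problem description

The data are nonnegative rationals:

- $R_m$: revenue of market $m$;
- $d_t^m$: demand of market $m$ in period $t$;
- $K_t$, $p_t$, $h_t$: setup, unit production and unit holding cost in period $t$.

Costs are *stationary* if they do not depend on $t$. A unit produced in period $i$ for period $t\ge i$ costs $c_{i,t}=p_i+\sum_{j=i}^{t-1}h_j$.

A solution consists of a market selection $z\in\{0,1\}^M$ and a production plan $y\in\{0,1\}^T$, where $y_t=1$ indicates a setup. Let
$$u_t(y)=\min\{c_{i,t}: i\le t,\ y_i=1\},$$
with the conventions $\min\emptyset=\infty$ and $0\cdot\infty=0$. The MSP is to find
$$\Pi^*=\max_{y,z}\ \sum_m z_m\Big(R_m-\sum_t d_t^m u_t(y)\Big)-\sum_tK_ty_t .$$
We write $\Pi(z)$ for the best profit with a given selection $z$. It is found in polynomial time by solving a lot-sizing problem, so the MSP is solvable in $\mathcal O^*(2^M)$ time. The best profit with a given plan $y$ is
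$$F(y)=\sum_m\Big(R_m-\sum_t d_t^m u_t(y)\Big)^+-\sum_tK_ty_t. \tag{1}$$
The empty solution shows that $\Pi^*\ge0$.

We will use the zero-inventory property: some optimal solution serves every selected demand from the latest setup at or before its period. Indeed, for $i'<i\le t$ the difference $c_{i',t}-c_{i,t}$ does not depend on $t$. A setup that is no cheaper a source than an earlier setup can therefore be deleted.

The *demand periods* of market $m$ are those with $d_t^m>0$. The *span* $k$ of an instance is the smallest positive integer such that the demand periods of each market lie within $k$ consecutive periods. In a unit instance, $u_t(y)$ is the distance from $t$ back to the latest setup. A unit instance is *disjoint* if no two markets share a demand period.

The $q$-SAT problem asks whether a collection of clauses, each with at most $q$ literals, is satisfiable. Throughout, $n$ is the number of variables and $\mu\ge1$ the number of clauses. We may assume that each clause is nonempty and contains no variable twice. SETH (Impagliazzo and Paturi, 2001) states that there is no $c<2$ such that, for every $q$, the $q$-SAT problem can be solved in $\mathcal O^*(c^n)$ time.

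Polynomials in binary variables are taken in multilinear form. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$.

## 3 $\mathcal{NP}$-completeness and lower bounds

Fix a rational $K>1$. To obtain the exact bases, a reduction must spend almost no markets, or almost no periods, on anything other than the variables of the formula. We proceed in three steps.

1. We show that every polynomial of bounded degree can be represented by $\Pi(z)$, using one extra market.
2. We show that a large class of polynomials can be represented by $F(y)$, using no extra periods.
3. We encode $q$-SAT by such polynomials.

### 3.1 Profit as a function of the market selection

The instances in this subsection follow those of Van den Heuvel et al. (2007). As in their proof, a setup can serve two neighboring demands, and a special market plays the role of the constant 1. They ask whether all selected demands can be paired. We instead use the number of pairs as a numerical quantity, which makes markets for clauses unnecessary.

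Let $g=\lceil K/2\rceil$ and $\gamma=K-g$. Then $g<K\le2g$, so $\gamma>0$. A *word* is a finite sequence $w=(w_1,w_2,\dots)$ of markets, with repetitions allowed. A list of words defines a disjoint unit instance as follows. Place the letters of each word $g$ periods apart, and place the first letter of the next word at least $2g$ periods after the last letter of the previous one. Each letter gives its market one unit of demand in its period.

Let $n_m$ be the number of letters of market $m$. Let $\nu_w(z)$ be the largest number of disjoint pairs of consecutive selected letters in $w$.

**Lemma 1** *For the instance defined by a list of words, with arbitrary revenues,*
$$\Pi(z)=\sum_m(R_m-Kn_m)z_m+\gamma\sum_w\nu_w(z). \tag{2}$$

**Proof** Fix $z$ and an optimal plan for it. We may delete unused setups and postpone every other setup to the first demand it serves. If a unit is then held for $K$ or more periods, a new setup in its period does not increase the cost. Since $2g\ge K$, we may thus assume that each setup serves its own letter and possibly the next letter of the same word.

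Serving every selected letter by its own setup costs $K\sum_m n_mz_m$, and each pair saves $K-g=\gamma$. Every set of disjoint pairs of consecutive selected letters is feasible, so (2) follows. $\square$

The next proof cancels monomials one degree at a time. Similar polynomial representations are used for maximum constraint satisfaction by Jansen and Włodarczyk (2020).

**Theorem 1** *Fix $q$, and let $f(z_1,\dots,z_n)$ be a polynomial of degree at most $q$ with integer coefficients. In time polynomial in $n+\|f\|$ one can construct a disjoint unit instance with markets $0,1,\dots,n$, all with revenue $K-\gamma/4$ per unit of demand, such that*
$$\Pi(z)=\gamma f(z_1,\dots,z_n)\ \text{ if } z_0=1,\qquad \Pi(z)\le0\ \text{ if } z_0=0 .$$

**Proof** Let $N_w(z)=\sum_jz_{w_j}$ and $P_w=4\nu_w-N_w$. With the stated revenues, (2) becomes $\Pi=\frac\gamma4\sum_wP_w$. Call a function *realizable* if it equals $\sum_wP_w$ for some list of words. Sums of realizable functions are realizable. Since
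$$P_{(i)}=-z_i\qquad\text{and}\qquad P_{(i,i)}=2z_i,$$
every integer linear form in $z_0,\dots,z_n$ is realizable. Hence so is $4\nu_w=P_w+N_w$, for every word $w$.

Next,
$$\nu_w(z)=\sum_{a<b}(-1)^{b-a+1}z_{w_a}z_{w_{a+1}}\cdots z_{w_b}. \tag{3}$$
To see this, note that a term is nonzero only if positions $a,\dots,b$ lie in one maximal run of selected letters. A run of length $r$ contributes $(r-1)-(r-2)+(r-3)-\dots=\lfloor r/2\rfloor$, as required.

Set $z_0=1$, and take distinct $i_1,\dots,i_s\in\{1,\dots,n\}$ with $s\ge2$. Consider the two words
$$(i_1,i_2,\dots,i_s)\qquad\text{and}\qquad(i_1,0,i_2,\dots,i_s).$$
By (3), the coefficient of $z_{i_1}\cdots z_{i_s}$ in $\nu_w$ is $(-1)^s$ for the first word and $(-1)^{s+1}$ for the second. All other terms have degree below $s$, because a proper subword omits $i_1$ or $i_s$.

Starting from $f$, we perform one round for each $s=q,q-1,\dots,2$. For every monomial of degree $s$ in the remainder, with coefficient $\alpha$, we subtract $|\alpha|$ copies of the function $\nu_w$ whose leading coefficient has the sign of $\alpha$. This removes all monomials of degree $s$. It multiplies the norm of the remainder by at most $(q+1)^2$, so the total number of words used is $\mathcal O(\|f\|)$ for fixed $q$.

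The final remainder is affine with integer coefficients. It becomes a linear form when its constant term is multiplied by $z_0$. We thus obtain a list of polynomial size with $\sum_wP_w=4f$ whenever $z_0=1$.

Let $L$ be the total number of letters in this list. As $2\nu_w\le N_w$, we have $\sum_wP_w\le L$ for every $z$. For each $i=1,\dots,n$, add $L$ copies of the realizable function
$$4\nu_{(0,i)}-4z_i=-4z_i(1-z_0).$$
This changes nothing if $z_0=1$. If $z_0=0$ and $z\ne0$, the new sum is at most $L-4L\le0$. Finally, $\Pi(0)=0$. $\square$

### 3.2 Profit as a function of the production plan

We now let markets share periods. In a unit instance, $y_t=0$ implies $u_t(y)\ge1$. Hence a market with set of demand periods $A$ and revenue $\beta\le1$ contributes
$$\beta\prod_{t\in A}y_t \tag{4}$$
to (1). In particular, for any $b\in[0,K]$ we can add $by_t$ to $F$ by introducing $\lceil K\rceil$ markets, each with the single demand period $t$ and revenue $b/\lceil K\rceil$. We call this a *refund* of $b$ in period $t$.

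**Theorem 2** *Let $G(y_1,\dots,y_T)$ be a polynomial with integer coefficients and $G(0)=0$. Suppose that every nonlinear monomial with a negative coefficient has the form $y_{t-1}y_t$. In time polynomial in $T+\|G\|$ one can construct a unit instance with $T$ periods such that $F=G/\Lambda$, for a positive integer $\Lambda=\mathcal O(1+\|G\|)$. Each market has either a single demand period or exactly the periods of a monomial of $G$.*

**Proof** Let $\eta=\min\{1,K-1\}$ and $\Lambda=\lceil(1+\|G\|)/\eta\rceil$. Write
$$\frac{G}{\Lambda}=\sum_ta_ty_t+\sum_A\beta_A\prod_{t\in A}y_t-\sum_{t\ge2}\delta_ty_{t-1}y_t,$$
where the second sum collects the positive nonlinear terms and the third the negative ones. Put $\delta_1=\delta_{T+1}=0$ and $y_0=0$. The absolute values of all coefficients sum to at most $\eta$.

For each $A$, introduce a market as in (4) with revenue $\beta_A$. For each $t$, introduce a market with the single demand period $t$ and revenue $1+\delta_t\le2$. It contributes
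$$(1+\delta_t-u_t(y))^+=(1+\delta_t)y_t+\delta_ty_{t-1}(1-y_t).$$
All nonlinear terms of $F$ now agree with those of $G/\Lambda$. Including the setup cost, the coefficient of $y_t$ in $F$ is $1+\delta_t+\delta_{t+1}-K$. A refund of
$$a_t+K-1-\delta_t-\delta_{t+1}\in[K-1-\eta,\ K-1+\eta]\subseteq[0,K]$$
in period $t$ changes it to $a_t$. $\square$

### 3.3 Reductions from $q$-SAT

We can now prove the main result. Two devices in the proof are familiar from the lower bounds of Lokshtanov et al. (2018) for graphs of bounded pathwidth: passing copies of all variables along a sequence of clauses, and encoding variables in groups to change the base.

**Theorem 3** *Fix a rational $K>1$, and consider the problem of deciding whether $\Pi^*>0$ for a unit instance with setup cost $K$. This problem is strongly $\mathcal{NP}$-complete, even if every market has at most two demand periods. Under SETH, it cannot be solved in time*

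*(a) $\mathcal O^*(c^M)$ for any $c<2$, even for disjoint instances with a common revenue per unit of demand;*

*(b) $\mathcal O^*(c^k)$ for any $c<2$, even if every market has at most two demand periods;*

*(c) $\mathcal O^*(c^T)$ for any $c<\sqrt2$;*

*(d) $\mathcal O^*(c^T)$ for any $c<3^{1/3}$, provided that $K>2$.*

**Proof** We may assume $c\ge1$. Fix $q$ and a $q$-SAT formula with clauses $C_1,\dots,C_\mu$. In each part we construct, in polynomial time, an instance with $\Pi^*>0$ if and only if the formula is satisfiable. The stated running time would then solve $q$-SAT with a base below 2 that does not depend on $q$, contradicting SETH.

*(a)* Represent each literal $\ell$ by $z_i$ or $1-z_i$, and let
$$f=1-\sum_{j=1}^\mu\ \prod_{\ell\in C_j}(1-\ell).$$
Then $f=1$ on satisfying assignments and $f\le0$ on all others. The degree is at most $q$ and $\|f\|\le1+2^q\mu$. Theorem 1 gives the required instance, with $M=n+1$.

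*(b)* Divide the horizon into $\mu$ consecutive *frames* of length $\lambda=n+1+q+2q^2$. We name the setup variables in frame $j$ as follows.

- The first $n+1$ are $v_{0,j},v_{1,j},\dots,v_{n,j}$. For $i\ge1$, the variable $v_{i,j}$ is a copy of the $i$th variable of the formula.
- The next $q$ provide a selector $s_{\ell,j}$ for each literal $\ell\in C_j$.
- The last $2q^2$ form $q^2$ auxiliary pairs of adjacent periods.

Let $\ell^{(j)}$ be the literal $\ell$ evaluated on the copies in frame $j$, and define
$$Q=v_{0,1}-\sum_{j=1}^{\mu-1}\sum_{i=0}^n(v_{i,j}-v_{i,j+1})^2-\sum_{j=1}^\mu\Big[\Big(v_{0,j}-\sum_{\ell\in C_j}s_{\ell,j}\Big)^2+\sum_{\ell\in C_j}s_{\ell,j}\big(1-\ell^{(j)}\big)\Big].$$
We have $Q(0)=0$, and every subtracted term is a nonnegative integer. So $Q>0$ holds exactly when $v_{0,1}=1$, the copies agree across all frames, and each frame has exactly one selector equal to 1, whose literal is true. Hence $\max Q>0$ if and only if the formula is satisfiable.

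The quadratic monomials of $Q$ with negative coefficients are the products of two selectors in one frame, and the products of the selector of a negated variable with the copy of that variable. There are at most $\binom q2+q\le q^2$ of them per frame. Replace each such term $-\alpha ab$, where $\alpha>0$, by
$$-\alpha\,\big[a(1-a')+b(1-b')+a'b'\big],$$
where $(a',b')$ is an unused auxiliary pair in the same frame. If $a=b=1$, the bracket equals $1+(1-a')(1-b')$. Otherwise it is nonnegative and vanishes at $(a',b')=(a,b)$. Its minimum over $a',b'$ is therefore $ab$.

The resulting quadratic polynomial $G$ satisfies $\max G=\max Q$ and the conditions of Theorem 2. The two periods of each quadratic monomial are at most $\lambda$ apart. We obtain an instance with at most two demand periods per market and
$$k\le\lambda+1=n+2q^2+q+2.$$

*(c)* Let $T=2n+1$. Period $2i-1$ represents setting variable $i$ to true, and period $2i$ represents setting it to false. For each clause $C_j$ and each assignment $\sigma$ to its variables that satisfies it, let $Y_{j,\sigma}$ be the product of the setup variables representing $\sigma$. Define
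$$G=y_T\Big(\sum_{j,\sigma}Y_{j,\sigma}-\mu+1\Big)-2^q\mu\sum_{i=1}^ny_{2i-1}y_{2i}.$$
This polynomial satisfies the conditions of Theorem 2.

The first term is at most $2^q\mu$, so $G\le0$ if $y_{2i-1}=y_{2i}=1$ for some $i$. Otherwise $y$ describes a partial assignment, and $\sum_\sigma Y_{j,\sigma}\le1$ for every $j$. Then $G>0$ requires equality for every $j$, so the partial assignment satisfies all clauses. Conversely, a satisfying assignment together with $y_T=1$ gives $G=1$. It remains to note that $c^T=c\,(c^2)^n$ and $c^2<2$.

*(d)* Let $\delta=\min\{1,K-2\}>0$. We divide all periods except the last into consecutive triples. For each triple, introduce a market with revenue $2+\delta$ whose only demand period is the third period of the triple. This market contributes 0 to (1) if the triple has no setup. It contributes $\delta+i-1$ if the last setup of the triple is in its $i$th period.

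In the $i$th period of each triple, refund $K-(\delta+i-1)\in[0,K]$. The net cost of a setup there is then $\delta+i-1$. Thus the market pays exactly for the last setup of its triple. In total, a triple contributes 0 if it has at most one setup, and at most $-\delta$ otherwise.

For a positive integer $b$, let $a=\lceil b/\log_23\rceil$. Since $c^{3/\log_23}<2$, we can fix $b$, independently of $q$, such that $c^{3a/b}<2$. Split the variables into $\lceil n/b\rceil$ groups of size at most $b$, and give each group $a$ triples. Thus $T=3a\lceil n/b\rceil+1$. As $3^a\ge2^b$, we can encode the assignments of a group injectively by choosing one period in each of its triples.

For each clause $C_j$, let $\sigma$ range over those assignments to the groups meeting $C_j$ that satisfy $C_j$. There are at most $2^{qb}$ of them. Let $Y_{j,\sigma}$ be the product of the setup variables encoding $\sigma$, and put $\rho=\delta/(2^{qb}\mu)$. By (4), we can add a market contributing $\rho\,y_TY_{j,\sigma}$ for each $j$ and $\sigma$. We also refund $K-(\mu-1)\rho$ in period $T$. Then $F(y)$ equals the contributions of the triples plus
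$$\rho\,y_T\Big(\sum_{j,\sigma}Y_{j,\sigma}-\mu+1\Big),$$
and this last expression is at most $\delta$.

If $F(y)>0$, it follows that no triple has two setups. By injectivity, any two assignments with $Y_{j,\sigma}=Y_{j',\sigma'}=1$ then agree on their common groups. In particular, each clause has at most one such assignment, and $F(y)>0$ forces it to have exactly one. These assignments combine to satisfy the formula. Conversely, encoding a satisfying assignment and setting $y_T=1$ gives $F(y)=\rho$. Since $c^T=\mathcal O((c^{3a/b})^n)$, part (d) follows.

*$\mathcal{NP}$-completeness.* A pair $(y,z)$ with positive profit is a certificate, so the problem is in $\mathcal{NP}$. For hardness, apply the reduction in (b) with $q=3$. All its costs and revenues are bounded by a constant and have a common denominator of polynomial magnitude. The problem is therefore strongly $\mathcal{NP}$-complete. $\square$

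### 3.4 Approximation results

**Corollary 1** *Under SETH, each of the bounds (a)–(d), with its restrictions, also holds for algorithms that return a solution with profit at least $\alpha\Pi^*$. Here $\alpha>0$ may depend arbitrarily on the instance.*

**Proof** The returned solution has positive profit if and only if $\Pi^*>0$. $\square$

Thus, wherever the bounds of Theorem 3 are tight, settling for an approximate solution does not lower the base of the running time.

## 4 Exact algorithms and polynomially solvable cases

### 4.1 Markets spanning $k$ consecutive periods

Van den Heuvel et al. (2007) treat $k\le2$ and ask about larger fixed $k$. A standard sliding-window dynamic program, for which we claim no novelty, handles every $k$. By Theorem 3(b), its base is optimal under SETH.

**Theorem 4** *The MSP can be solved in $\mathcal O^*(2^k)$ time.*

**Proof** Markets without demand are selected and removed. By the zero-inventory property, we may serve each period $t$ from the latest setup $i_t\le t$. Let $i_t=0$ if there is no such setup or $t\le0$, and let $c_{0,t}=\infty$.

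The state after period $t$ is $(i_{t-k+1},\dots,i_t)$. Since $i_s\in\{i_{s-1},s\}$, there are at most $(T+1)2^{k-1}$ states per period. The transition into period $t$ chooses $y_t$ and earns
$$-K_ty_t+\sum_m\Big(R_m-\sum_{s\le t}d_s^mc_{i_s,s}\Big)^+,$$
where $m$ ranges over the markets whose last demand period is $t$. The new state determines this amount. Hence $\Pi^*$ is the length of a longest path from the initial state to a state of period $T$, in an acyclic network with $\mathcal O(2^kT^2)$ arcs. $\square$

### 4.2 Partial enumeration of production plans

Van den Heuvel et al. (2007) solve the case without inventory by a minimum cut. We follow the common strategy of enumerating some of the decisions so that the remaining problem is of this type. We use the result that a quadratic function of binary variables whose product terms all have nonnegative coefficients can be maximized in polynomial time by a minimum cut computation (Picard and Ratliff, 1975).

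**Lemma 2** *Let $D$ be a set of periods, and let a period $\pi(t)\le t$ be given for each $t$. Consider the MSP with the restrictions that every period in $D$ has a setup, and that period $t$ may be served only from $D\cup\{\pi(t)\}$. This problem can be solved in polynomial time.*

**Proof** Let $e_t=\min\{c_{i,t}:i\in D,\ i\le t\}$. If this set is empty, let $e_t=\Omega$, a number exceeding all costs $c_{i,s}$ and all ratios $R_m/d_s^m$ with $d_s^m>0$. Fix $y_t=1$ for $t\in D$ and maximize
$$\sum_mz_m\Big(R_m-\sum_td_t^me_t\Big)-\sum_tK_ty_t+\sum_{m,t}d_t^m\big(e_t-c_{\pi(t),t}\big)^+z_m\,y_{\pi(t)} .$$
This function charges each selected unit the cost of its cheapest permitted setup, or $\Omega$ if there is none. A maximizer never selects a market that is charged $\Omega$, because rejecting that market would increase the value. The maximum is therefore the optimal profit of the restricted problem. All product terms have nonnegative coefficients, so a minimum cut finds it. $\square$

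**Theorem 5** *Let $\varphi=(1+\sqrt5)/2$.*

*(a) The MSP can be solved in $\mathcal O^*(\varphi^T)$ time.*

*(b) With integer demands and stationary costs satisfying $K\le2h$, it can be solved in $\mathcal O^*(2^{T/2})$ time.*

**Proof** Every solution of a restricted problem is feasible for the MSP. It suffices to enumerate restricted problems of which at least one admits an optimal solution of the MSP.

*(a)* Take an optimal solution $(y,z)$ with the zero-inventory property. Let
$$D=\{t<T: y_t=1,\ y_{t+1}=0\}\qquad\text{and}\qquad\pi(t)=t.$$
A period with a setup serves itself. For any other period, the latest earlier setup, if there is one, belongs to $D$. So the restricted problem admits $(y,z)$. The set $D$ contains no two consecutive periods. The number of such sets obeys the Fibonacci recurrence and is $\mathcal O(\varphi^T)$, and we enumerate them all.

*(b)* Take an optimal solution. If the selected demand of a period is positive and is held for two or more periods, a new setup in that period saves at least $2h\ge K$. Hence some optimal solution $(y,z)$ serves every period $t$ from $t$ or $t-1$.

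Let $D$ be the set of *even* periods with a setup in $y$, and let $\pi(t)$ be the odd number among $t-1$ and $t$. Every source used for period $t$ is then either $\pi(t)$ or an element of $D$. So the restricted problem admits $(y,z)$, and there are only $2^{\lfloor T/2\rfloor}$ candidates for $D$. $\square$

If $K\le h$ in part (b), the same exchange argument removes all inventory. One application of Lemma 2 with $D=\emptyset$ and $\pi(t)=t$ then solves the problem, as in the infinite holding cost case of Van den Heuvel et al. (2007).

### 4.3 Disjoint instances with few demand periods per market

The instances in Theorem 3(b) have markets that share periods. For disjoint instances with $1<K\le2$, the class in which the original $\mathcal{NP}$-completeness proof takes place, hardness begins at three demand periods.

**Theorem 6** *Fix a rational $K$ with $1<K\le2$. On disjoint unit instances, the MSP is polynomially solvable if every market has at most two demand periods. It is strongly $\mathcal{NP}$-hard if three are allowed.*

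**Proof** Here $g=1$. Every disjoint unit instance is therefore defined by a list of words, namely its maximal runs of periods with demand, and (2) applies. Put $a_m=R_m-Kn_m$. Since $\nu_w$ is nondecreasing in $z$, we may select all markets with $a_m\ge0$.

Suppose that $n_m\le2$ for all $m$. Form a multigraph whose nodes are the letters, and join consecutive letters of a word by an edge of weight $\gamma$. For each market with $a_m<0$, add a *rejection edge* of weight $-a_m$. It joins the two letters of the market, or its only letter and a new node.

A matching in this multigraph is precisely a set of rejected markets with $a_m<0$, together with disjoint pairs of consecutive letters of the remaining markets. By (2), $\Pi^*$ equals $\sum_ma_m$ plus the maximum weight of a matching. Such a matching can be found in polynomial time (Edmonds, 1965).

For hardness, we reduce from minimum vertex cover in graphs of maximum degree three, which is $\mathcal{NP}$-hard (Garey et al., 1976). Let $(V,E)$ be such a graph without isolated vertices. Create a market for each vertex and each edge, and the word $(i,e,j)$ for each edge $e=\{i,j\}$. Every market has at most three letters. Set $R_e=K$ and $R_i=Kn_i-\gamma/2$.

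Since $a_e=0$, we may select all edge markets. By (2), selecting the vertex set $S$ then yields the profit
$$\gamma\Big(\big|\{e\in E:e\cap S\ne\emptyset\}\big|-\tfrac12|S|\Big).$$
Adding an endpoint of an uncovered edge increases this value. Hence $\Pi^*=\gamma(|E|-\tau/2)$, where $\tau$ is the minimum size of a vertex cover. $\square$

## 5 Summary and concluding remarks

We have strengthened the $\mathcal{NP}$-completeness theorem for market selection in two ways. First, two demand periods per market suffice for hardness. Second, under SETH, the optimal bases for unit instances with fixed $1<K\le2$ are 2 in the number of markets, 2 in the span, and $\sqrt2$ in the horizon. The first two bases are also optimal for the general problem, and none of the three can be lowered by approximating the profit.

We have not determined the optimal base in $T$ for general costs. Under SETH it lies between $3^{1/3}\approx1.442$ and $\varphi\approx1.618$, so it is strictly larger than for unit instances with $K\le2$. Closing this gap remains open.
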